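\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\All}{\mathbf{A}}
\newcommand{\EX}{\mathbf{EX}}
\newcommand{\AX}{\mathbf{AX}}
\newcommand{\Un}{\,\mathbf{U}\,}
\newcommand{\Wk}{\,\mathbf{W}\,}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\arghole}{[\cdot]}

\title{Alternations versus Variables in Black-Box Reductions\\
from Quantified CTL to QBF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hossain and Laroussinie reduce QCTL model-checking, under the structure
semantics, to QBF. When quantifiers are nested under temporal modalities,
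their reductions either duplicate variables or add quantifier alternations.
We determine the exact trade-off between these two costs for polynomial-size
\emph{black-box} reductions, which may evaluate the CTL subformulas but not
inspect them. We cover every fixed nesting of quantifiers and modalities along
one branch that starts with a quantifier. For every feasible number of
quantifier blocks, the optimal worst-case number of quantified variables on
$n$-state structures is $\Theta(n^j)$, for an explicit integer $j$. For $h$
existential quantifiers separated by $\AX$, and a QBF with $e$ existential
blocks, $j=\lceil h/e\rceil$. Thus saving a single block already squares the
number of variables. The lower bound uses no complexity assumption. It rests
on a switching lemma that removes two circuit layers at once.
\end{abstract}

\section{Introduction}

The logic QCTL adds quantifiers over atomic propositions to the
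branching-time logic CTL~\cite{Kup95,Fre01}. Under the structure semantics, a
quantifier ranges over the labellings of a finite Kripke structure. The logic
is then as expressive as monadic second-order logic on the reachable part of
the structure, and its model-checking problem is PSPACE-complete~\cite{LM14}.
This makes quantified Boolean formulas (QBF) a natural target for a
model-checker.

Hossain and Laroussinie~\cite{HL19,HL20} designed and compared several
reductions to QBF. They have two ways of treating a quantifier that lies under
a modality. Consider, on a structure with $n$ states, the formula
\begin{equation}\label{eq-ex}
\exists p_1.\bigl(\theta_1\wedge\AX\,\exists p_2.(\theta_2\wedge\AX\cdots
\exists p_h.(\theta_h\wedge\AX\,\theta)\cdots)\bigr),
\end{equation}
where the $\theta$'s are CTL formulas. The direct translation expands each
$\AX$ into a conjunction. In prenex form, this gives one existential block
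with up to $\Theta(n^h)$ variables. The other method first puts the QCTL
formula into prenex form. It uses $O(n)$ variables, but a number of blocks
that is linear in $h$. Both drawbacks are pointed out in~\cite{HL19}, whose
conclusion expects that the reductions can be much improved.

In this paper we determine how far both costs can be lowered together, for
reductions of polynomial size that treat the CTL subformulas as black boxes.
Such a reduction may depend on the structure in any way, and its matrix may be
any circuit. For the formula~\eqref{eq-ex} with fixed $h$, and a QBF with at
most $e\geq1$ existential blocks, the optimal number of quantified variables is
\[
\Theta\bigl(n^{\lceil h/e\rceil}\bigr).
\]
So the direct translation is optimal for one block, and every such reduction
with $o(n^2)$ variables needs $2h-1$ blocks. Theorem~\ref{thm-main} gives the
exponent for every fixed sequence of nested quantifiers and modalities that
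starts with a quantifier. It allows both kinds of quantifier and both
arguments of the Until modalities.

The lower bound is a size--depth trade-off for read-once formulas in which
gates of fan-in $\Theta(n)$, the modalities, lie between gates of fan-in
$2^{\Theta(n)}$, the quantifiers. H\aa stad's bound for parity~\cite{Has86}
gives an exponent of only about $h/(2e)$ for the size of the QBF. The closest
result is due to Chen, Oliveira, Servedio and Tan~\cite[Theorem~2]{COST16}.
With our parameters, it says that the formula of depth $2h-1$
underlying~\eqref{eq-ex} needs circuits of size $2^{\Omega(n^2)}$ in depth
$h-1$. We obtain the same bound in depth $2h-2$, and the larger exponents at
smaller depths. Their theorem also allows growing depth and a much wider range
of fan-ins, which ours does not. A black-box quadratic lower bound of a similar
flavour was proved by Viola~\cite{Vio09}, for simulating probabilistic time
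with two quantifier blocks.

Our proof uses random projections, as in~\cite{RST15,COST16}, and combines two
older ideas. The first is the search for small accepted subsets in the
depth-three bounds of H\aa stad, Jukna and Pudl\'ak~\cite{HJP95}. The second is
Rossman's use of random noise to hide the small parts of a planted
witness~\cite{Ros08}. Together they remove two layers of a circuit with one
projection, where the projections of~\cite{COST16} remove one.

Section~\ref{sec-def} defines the formulas and the reductions.
Section~\ref{sec-main} states and proves the trade-off, and
Section~\ref{sec-ex} works out some examples.

\section{Definitions}\label{sec-def}

\subsection{Kripke structures and QCTL}

A \emph{Kripke structure} $\calK=(V,E,\ell)$ is a finite directed graph in
which every state has a successor, together with a labelling $\ell$ of the
states by sets of atomic propositions. We write $n=|V|$.

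We use the usual CTL modalities. The formula $\EX\varphi$
(resp.\ $\AX\varphi$) holds at $x$ if some (resp.\ every) successor of $x$
satisfies $\varphi$. An infinite path satisfies $\varphi\Un\psi$ if it reaches
a state satisfying $\psi$ and all earlier states satisfy $\varphi$. It
satisfies $\varphi\Wk\psi$ if it satisfies $\varphi\Un\psi$ or if $\varphi$
holds all along it. These are prefixed by $\Ex$ (some path from $x$) or $\All$
(every path from $x$). In QCTL, $\exists p.\varphi$
(resp.\ $\forall p.\varphi$) holds at $x$ if $\varphi$ holds at $x$ for some
(resp.\ every) choice of the set of states labelled by $p$.

\subsection{Patterns}

A \emph{letter} is $\exists$, $\forall$, or one of the following modalities.
Here $\arghole$ marks the argument in which the nesting continues, and
$\theta$ is a \emph{hole}, that is, a placeholder for a CTL formula.
\[
\begin{array}{ll}
\text{disjunctive:}&\EX\arghole,\quad \Ex\theta\Un\arghole,\quad
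 \Ex\theta\Wk\arghole;\\[2pt]
\text{conjunctive:}&\AX\arghole,\quad \All\arghole\Un\theta,\quad
 \All\arghole\Wk\theta;\\[2pt]
\text{mixed:}&\Ex\arghole\Un\theta,\quad \Ex\arghole\Wk\theta,\quad
 \All\theta\Un\arghole,\quad \All\theta\Wk\arghole.
\end{array}
\]
The value of a disjunctive letter at a given state is a constant or a
disjunction of values of its argument. The dual holds for conjunctive letters.

\begin{definition}
For a word $\omega$ of letters we define a formula $\Phi_\omega$ with holes.
For the empty word it is a single hole, called the \emph{kernel}. For a letter
$o$,
\[
\Phi_{o\omega}=o\bigl[\theta\vee(\theta'\wedge\Phi_\omega)\bigr].
\]
All holes are distinct, and each quantifier binds a fresh proposition. The
holes $\theta,\theta'$ are the \emph{guards} of $o$. A \emph{filling} replaces
each hole by a CTL formula over the propositions of the structure and the
quantified propositions in scope. A \emph{pattern} is a word that starts with
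a quantifier.
\end{definition}

Consider a formula in negation normal form that starts with a quantifier, and
whose quantifiers all lie on one branch of its syntax tree. It is equivalent
to a filled pattern, since the guards absorb the Boolean connectives along that
branch.

A \emph{gap} of a pattern is the word of modalities, possibly empty, between
two consecutive quantifiers. We split the sequence of quantifiers into maximal
\emph{runs} of the same kind. A gap inside a run of $\exists$'s \emph{counts}
if it contains a letter that is not disjunctive. A gap inside a run of
$\forall$'s counts if it contains a letter that is not conjunctive. The
\emph{weight} of a run is one plus the number of its gaps that count. If
$\omega$ has $\rho$ runs, of weights $h_1,\dots,h_\rho$, we set
\[
a_j(\omega)=\sum_{i=1}^{\rho}\bigl(2\lceil h_i/j\rceil-1\bigr)
\qquad(j\geq1).
\]
This sequence is non-increasing, and it equals $\rho$ for large $j$.

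\subsection{Black-box reductions}

\begin{definition}
Fix a pattern $\omega$, a structure $\calK$ and a state $x_0$. A \emph{call}
is a gate associated with a hole. Its inputs describe a state and a labelling
by the quantified propositions in scope. It outputs the truth value of the
formula that fills the hole.

A \emph{black-box reduction} is a closed prenex QBF whose matrix is a Boolean
circuit that may contain calls. For every filling, it must be true iff
$\calK,x_0\models\Phi_\omega$. Its \emph{variables} are the quantified ones,
and its \emph{size} is the number of variables and wires.
\end{definition}

\paragraph{Discussion of the model.}
Both translations of~\eqref{eq-ex} described in the introduction are of this
kind, once the translation of each hole is read as a call. Conversely,
replacing each call by a circuit that evaluates the CTL formula gives an
ordinary QBF with a circuit as its matrix. Variables needed afterwards to put
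the matrix into clausal form are not counted.

Some restriction is needed to get an unconditional result. If
$\mathrm{P}=\mathrm{PSPACE}$, an unrestricted polynomial-time reduction can
solve the instance and output a constant.

\subsection{Circuits}

We identify a Boolean assignment with its set of true variables. A
\emph{$t$-tree} is a decision tree of depth at most $t$. A \emph{circuit over
$t$-trees} has $t$-trees as its sources, and $\wedge$- and $\vee$-gates of any
fan-in as its other nodes. Its size is its number of nodes. The trees have
depth $0$, and the depth of a gate is one more than the largest depth of its
inputs.

A word such as $\vee_Z\wedge_m\vee_Z$ denotes the read-once formula with these
gates and fan-ins, listed from the top. Its \emph{dual} exchanges $\wedge$ and
$\vee$.

We use two known results about a function $f\colon 2^\Lambda\to\{0,1\}$.
\begin{itemize}
\item (Nisan and Szegedy~\cite{NS94}.) Suppose that, at some input, each of
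$k$ disjoint sets of variables changes the value of $f$ when flipped. Then the
real multilinear polynomial of $f$ has degree at least $\sqrt{k/2}$.
\item (Tal~\cite{Tal17}.) There is a constant $c_0$ with the following
property. Suppose that $f$ is computed by a circuit of depth at most $5$ with
at most $M$ gates $\wedge,\vee$ over literals, where $M\geq2$, and let
$\tau=c_0(\log M)^4$. Then the Fourier coefficients of $f$ satisfy
$\sum_{|J|\geq k}\hat f(J)^2\leq2\exp(-k/\tau)$ for all $k\geq1$.
\end{itemize}
For $D,b\subseteq\Lambda$, let
\[
\Delta_Df(b)=\sum_{\alpha\subseteq D}(-1)^{|D\setminus\alpha|}
f\bigl((b\setminus D)\cup\alpha\bigr).
\]
Then $\Delta_Df(\emptyset)$ is the coefficient of the monomial $D$ in the
polynomial of $f$. We need the following standard consequence of Tal's bound.

\begin{lemma}\label{lem-tal}
Let $f$ and $\tau$ be as in Tal's theorem, and let $b$ be a uniformly random
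subset of $\Lambda$. For every $s\geq1$,
$\sum_{|D|=s}\Pr[\Delta_Df(b)\neq0]\leq2(4\tau)^s$.
\end{lemma}

\begin{proof}
Since $\Delta_Df$ takes integer values, we have
$\Pr[\Delta_Df\neq0]\leq\mathbb{E}[(\Delta_Df)^2]
=4^s\sum_{J\supseteq D}\hat f(J)^2$. Summing over $D$ gives
\[
4^s\sum_J\binom{|J|}{s}\hat f(J)^2
=4^s\sum_{k\geq s}\binom{k-1}{s-1}\sum_{|J|\geq k}\hat f(J)^2
\leq\frac{2\cdot4^s}{(\exp(1/\tau)-1)^s}\leq2(4\tau)^s.\qedhere
\]
\end{proof}

\section{Model-checking QCTL with few blocks}\label{sec-main}

\subsection{Overview}

We fix a pattern $\omega$ and an integer $j\geq1$. All constants may depend on
them.

\begin{theorem}\label{thm-main}
Let $Q$ be the first quantifier of $\omega$.
\begin{enumerate}
\item For every structure with $n$ states and every initial state, there is a
black-box reduction of polynomial size with $O(n^j)$ variables and
$a_j(\omega)$ blocks, the first of which has kind $Q$.
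\item There is $\delta>0$ such that, for all large $n$, some structure with $n$
states and some initial state have the following property. Consider a
black-box reduction with at most $2^{\delta n}$ calls. Suppose that it has
fewer than $a_j(\omega)$ blocks, or exactly $a_j(\omega)$ blocks of which the
first is not of kind $Q$. Then it has at least $\delta n^{j+1}$ variables.
\end{enumerate}
\end{theorem}

Section~\ref{sec-upper} proves the first item, which is elementary. For the
second, Section~\ref{sec-struct} shows that a pattern can evaluate a large
read-once formula whose input is held by the kernel. A reduction then becomes
a shallow circuit for this formula. Sections~\ref{sec-gadgets}
and~\ref{sec-two} simplify such circuits, and Section~\ref{sec-lower}
concludes.

\subsection{Reduction via partial expansion}\label{sec-upper}

\begin{proof}[Proof of Theorem~\ref{thm-main}(1)]
Consider a subformula $\exists p.\,C[\varphi]$, where $\varphi$ starts with the
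next quantifier and $C$ consists of the modalities and guards in between. Fix
the current state and the labellings. Let $f(Y)$ be the value of $C$ when its
argument holds exactly on $Y\subseteq V$. The function $f$ is monotone. The
usual CTL algorithm computes it from the state, the labellings and $Y$, by a
circuit of polynomial size with $O(n)$ calls. The subformula is equivalent to
\begin{equation}\label{eq-game}
\exists p\ \exists Y\ \forall x\in V.\
 f(Y)\wedge(x\in Y\Rightarrow x\models\varphi).
\end{equation}
If the gap lies inside a run and does not count, then $f$ is a constant or a
disjunction. In this case we use instead
\[
\exists p\ \exists x\in V.\
 f(\emptyset)\vee\bigl(f(\{x\})\wedge x\models\varphi\bigr).
\]
Universal quantifiers are treated dually. The formula under the last
quantifier is evaluated directly, with $O(n)$ calls.

In each case $\varphi$ occurs once and positively, so all quantifiers can be
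moved to the front. A run of $\exists$'s of weight $h$ then contributes a
prefix
\[
\exists Z_1\,\forall x_1\,\exists Z_2\cdots\forall x_{h-1}\,\exists Z_h,
\]
where each $Z_i$ has $O(n)$ bits and each $x_i$ is a state, coded in binary.
At the end of a run, the quantifier $\forall x$ of~\eqref{eq-game} joins the
first block of the next run.

Cut the $Z_i$'s of each run into $\lceil h/j\rceil$ consecutive segments of
length at most $j$. Process the segments from left to right. A segment
$\exists Z_1\forall x_1\cdots\forall x_{k-1}\exists Z_k$ is replaced by an
existential block that chooses the tables $Z_i(x_1,\dots,x_{i-1})$ for
$i\leq k$, followed by $\forall x_1\cdots\forall x_{k-1}$. The tables have
$O(n^j)$ bits, and the matrix looks up their entries. The postponed quantifiers
join the universal block that comes next. After the very last segment, they
are instead expanded into a conjunction of at most $n^{j-1}$ copies of the
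matrix. Runs of $\forall$'s are treated dually. Each run now has
$2\lceil h/j\rceil-1$ blocks.
\end{proof}

\subsection{From patterns to read-once formulas}\label{sec-struct}

Let $C\geq1$ be an integer constant and let $Z=2^{Cm}$. With a run of
$\exists$'s of weight $h$ we associate the word
$\vee_Z(\wedge_m\vee_Z)^{h-1}$, and with a run of $\forall$'s its dual.
Concatenating these words over the runs of $\omega$ gives a read-once formula
$R_\omega$.

\begin{lemma}\label{lem-struct}
For every $m$ there are a structure $\calK$ with $O(m)$ states and a state
$x_0$ with the following property. A black-box reduction with $a$ blocks, $q$
variables and $t$ calls yields a circuit over $t$-trees that computes
$R_\omega$. This circuit has depth $a$ and size at most $2^{q+1}$. Its top gate
is $\vee$ if the first block is existential, and $\wedge$ if it is universal.
\end{lemma}

\begin{proof}
Let $\omega$ have $k$ modal letters. The structure has layers
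$V_0,\dots,V_k$, each with $m$ numbered states, and $x_0\in V_0$. It also has
$(C+1)m$ \emph{data states}, which carry self-loops and are successors of all
states of $V_k$. Every state has a proposition that holds only there. A CTL
formula evaluated in a layer can therefore identify the current state and read
the labels of all data states. It can express any function of this information.

The $i$-th modal letter leads from the \emph{sources} $V_{i-1}$ to the
\emph{targets} $V_i$. We join these layers in one of three ways:
\begin{itemize}
\item by a \emph{matching}, which preserves the numbers of the states;
\item \emph{completely}, with an edge from every source to every target;
\item by a \emph{chain} $v_1\to u_1\to v_2\to\dots\to v_m\to u_m$. Here the
$v$'s are the targets and the $u$'s are new states. Every source has an edge
to $v_1$, and $u_m$ has an edge to a data state.
\end{itemize}
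Let $\varphi$ be the rest of the formula after the letter and its guards. We
fill the guards so that the argument of the letter equals $\varphi$ on the
targets. On all other states the guards can give it any values we like.

\emph{Modalities.} With a matching or a complete connection, every letter can
take the disjunction (for $\Ex$) or the conjunction (for $\All$) of $\varphi$
over the targets adjacent to the current source. For $\EX$ and $\AX$, make the
argument false, respectively true, outside the targets.

For $\mathbf U$ and $\mathbf W$, call a state \emph{winning} if the right
argument holds, \emph{passing} if only the left argument holds, and
\emph{losing} otherwise. Outside the targets we choose these statuses freely.
The sources are passing. States not mentioned below are losing for $\Ex$ and
winning for $\All$. Data states are never passing, so $\mathbf U$ and
$\mathbf W$ agree. If $\varphi$ is on the right, make a target winning or
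losing according to $\varphi$. If $\varphi$ is on the left, make a target
passing or losing according to $\varphi$, and make the successors of the
targets winning.

With a chain, a mixed letter performs the other operation. Make
$u_1,\dots,u_{m-1}$ passing. For $\Ex$ with $\varphi$ on the left, the targets
are passing or losing according to $\varphi$, and $u_m$ is winning. This gives
the conjunction of $\varphi$ over all targets. For $\All$ with $\varphi$ on the
right, the targets are winning or passing according to $\varphi$, and $u_m$ is
losing. This gives the disjunction.

Hence in each gap that counts, one letter can act as $\wedge_m$ (in a run of
$\exists$'s) or as $\vee_m$ (in a run of $\forall$'s). We choose one such
letter in each of these gaps, and give all other letters a matching.

\emph{Quantifiers.} Call a labelling by a quantified proposition \emph{legal}
if, on the first $m$ data states, it codes the number of the current state.
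The guards of $\exists p$ give the value false on illegal labellings, and those
of $\forall p$ give true. On legal labellings they give the value of the rest
of the formula. The remaining $Cm$ data states hold a free choice among $Z$
values.

Consider the first quantifier of each run, and each quantifier that directly
follows a gap that counts. Their labellings record one choice at every level of
$R_\omega$, and so designate a variable of $R_\omega$. Given an input $X$ of
$R_\omega$, fill the kernel with a formula saying that the current state is in
$V_k$ and that these labellings designate a variable in $X$. The other
quantifiers then have no effect, so $\calK,x_0\models\Phi_\omega$ iff
$R_\omega(X)=1$.

Only the kernel depends on $X$, and a call to it reads at most one variable of
$X$. For fixed values of the quantified variables, the matrix is therefore a
$t$-tree in $X$. Expanding each block into gates gives the circuit.
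\end{proof}

\subsection{Gadgets that remove layers}\label{sec-gadgets}

Fix an integer constant $c\geq1$, let $m$ be large, and set
\[
B=2^m,\qquad w=B^{8j+2c+4},\qquad L=m^j,\qquad
r=\Bigl\lfloor\frac{L}{2c+6}\Bigr\rfloor .
\]
We use two gadgets:
\[
\Gamma_1=\wedge_B\vee_w
\qquad\text{and}\qquad
\Gamma_2=\vee_B\vee_w(\wedge_m\vee_w)^j .
\]

\begin{proposition}\label{prop-switch}
Let $d\in\{1,2\}$. Take at most $B^c$ copies of $\Gamma_d$ on disjoint sets of
variables. Take a circuit over $t$-trees on these variables, with
$1\leq t\leq B^{1/20}$ and size at most $B^{r/4}$. Then one can replace each
variable of the $i$-th copy by $0$, $1$ or a new variable $y_i$, so that
\begin{itemize}
\item the $i$-th copy computes $y_i$, for every $i$, and
\item every node of depth at most $d$ is computed by an $(L^4t)$-tree.
\end{itemize}
The same holds for the dual of $\Gamma_d$.
\end{proposition}

The dual statement follows by negating the variables. Note that
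$B^{r/4}=2^{\Theta(m^{j+1})}$, which is where the exponent $j+1$ comes from.
The case $d=1$ is a variant of the classical switching lemma for Sipser
functions~\cite{Has86}, and we prove it in Appendix~\ref{app}. The main case is
$d=2$.

Both proofs end with the same step. Call the $B$ subformulas under the top
gate of a copy its \emph{components}. Let $I$ be the set of all components, so
that $|I|\leq B^{c+1}$. For a function $g$ on the subsets of $I$, a set
$S\subseteq I\setminus A$ \emph{protects $g$ at $A$} if $g(z)=g(A)$ whenever
$A\subseteq z\subseteq I\setminus S$.

\begin{lemma}\label{lem-thin}
Consider at most $B^{r/4}$ Boolean functions on the subsets of $I$, and let
$k\leq\sqrt B$. Suppose that each function $g$ is protected at each $A$ with
$|A|<r$ by a set $S(g,A)$ of size at most $k$. Then there is a set
$I_0\subseteq I$, containing one component of each copy, such that each
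function is computed on the subsets of $I_0$ by a $(kr)$-tree.
\end{lemma}

\begin{proof}
Call a sequence $v_1,\dots,v_r$ \emph{bad} if, for some $g$, we have
$v_i\in S(g,\{v_1,\dots,v_{i-1}\})$ for all $i$. There are at most
$B^{r/4}k^r<B^r$ bad sequences. The elements of each are distinct, so it lies
in a uniformly random $I_0$ with probability at most $B^{-r}$. Choose $I_0$
containing no bad sequence.

To evaluate $g(z)$ for $z\subseteq I_0$, start with $A=\emptyset$ and query the
elements of $S(g,A)\cap I_0$. If none is in $z$, output $g(A)$. Otherwise add
to $A$ one that is in $z$, and repeat. The size of $A$ never reaches $r$, so
there are at most $r$ rounds.
\end{proof}

We will take union bounds over the pairs $(g,A)$, where $g$ is a node of the
circuit and $|A|<r$. Their number is at most
\begin{equation}\label{eq-pairs}
B^{r/4}\,|I|^r\leq B^{(c+2)r}\leq B^{L/2-r}.
\end{equation}

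\subsection{Removing two layers}\label{sec-two}

We plant a random minterm in each component of $\Gamma_2$. We first show that
a gate of depth one that notices planted minterms also notices a set of fewer
than $L$ of their variables. We then show that random noise hides such sets,
even from gates of depth two. A minterm has $2^L$ subsets, which for $j\geq2$
is far more than the number of gates of the gadget. So the noise cannot offer
a separate imitation of each subset. It consists instead of \emph{pieces} from
which every proper subset can be assembled.

\paragraph{Planted minterms.}
A \emph{group of height $i$} is a subformula $\vee_w(\wedge_m\vee_w)^i$. The
components are the groups of height $j$. A group has $w$ \emph{children}. These
are variables if $i=0$, and otherwise each is a conjunction of $m$ groups of
height $i-1$. A \emph{minterm} of a group is obtained by choosing a child and,
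if $i\geq1$, a minterm of each of the $m$ groups of this child.

Let $\sigma$ select one child in every group, uniformly and independently. This
determines a minterm $P_\gamma$ of each group $\gamma$. For a component $v$ we
have $|P_v|=L$. For $z\subseteq I$, write $P_z=\bigcup_{v\in z}P_v$.

\paragraph{Pieces.}
A \emph{piece} $\lambda$ is given by
\begin{itemize}
\item a group $\gamma$ of height at least $1$, and a child of $\gamma$, called
the \emph{root} of $\lambda$;
\item a nonempty \emph{proper} subset $F$ of the $m$ groups of the root;
\item a minterm of each group in $F$.
\end{itemize}
As a set of variables, $\lambda$ is the union of these minterms. It prescribes
a child for $\gamma$, and for every group in which these minterms make a
choice. These groups form its \emph{domain}. The probability that $\sigma$
agrees with $\lambda$ is $\pi(\lambda)=w^{-|\mathrm{dom}\,\lambda|}$. If $D$ is
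a set of pieces with disjoint domains, then $\sigma$ agrees with all of them
with probability $\pi(D)=\prod_{\lambda\in D}\pi(\lambda)$.

\begin{lemma}\label{lem-pieces}
For a component $v$, every proper subset $T$ of $P_v$ is a union of pieces
that agree with $\sigma$ and have disjoint domains.
\end{lemma}

\begin{proof}
Consider the groups reached from $v$ by following $\sigma$. Call such a group
$\gamma$ \emph{full} if $P_\gamma\subseteq T$. The group $v$ is not full, and
the groups reached from a full group are full. Let $\gamma$ be a non-full group
of height at least $1$. The full groups of its selected child form a proper
subset $F$. If $F\neq\emptyset$, their planted minterms form a piece.

Each variable of $T$ lies below a unique maximal full group, so these pieces
cover $T$. The domain of the piece obtained from $\gamma$ consists of $\gamma$,
the maximal full groups in $F$, and the groups reached from them. These domains
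are disjoint.
\end{proof}

\paragraph{Noise.}
Make each piece $\lambda$ \emph{active} with probability $B\pi(\lambda)$,
independently of the other pieces and of $\sigma$. Let $G$ be the union of the
active pieces, and put
\[
X(z)=G\cup P_z\qquad(z\subseteq I).
\]

\begin{lemma}\label{lem-noise}
With probability at least $1-1/B$, every component is false on $G$.
\end{lemma}

\begin{proof}
For a fixed root and a fixed $F$, the values $\pi(\lambda)$ sum to $1/w$. So
the expected number of active pieces with a given root is at most
$2^mB/w=B^2/w$. Call a group \emph{spoiled} if it is true on the union of the
active pieces rooted below it. Let $\beta_i$ be the probability that a given
group of height $i$ is spoiled. Then $\beta_0=0$.

In a spoiled group of height $i\geq1$, some child satisfies one of three
conditions: it is the root of two active pieces; it is the root of one active
piece and has a spoiled group; or all its $m$ groups are spoiled. Here we use
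that each $F$ is proper. By independence,
\[
\beta_i\leq w\Bigl(\frac{B^4}{w^2}+\frac{B^2}{w}\,m\beta_{i-1}
+\beta_{i-1}^{\,m}\Bigr).
\]
Thus $\beta_1\leq B^4/w$. For $2\leq i\leq j$, the bound
$\beta_{i-1}\leq B^{4i-4}/w\leq w^{-1/2}$ gives
$\beta_i\leq(B^4+mB^{4i-2}+1)/w\leq B^{4i}/w$. Hence
$\beta_j\leq B^{-c-2}$, and a union bound over $I$ concludes.
\end{proof}

In the next two lemmas we fix $A\subseteq I$ and condition on the values of
$\sigma$ inside the components of $A$.

\begin{lemma}\label{lem-short}
Let $g$ be a conjunction of $t$-trees. The following holds except with
probability $(t/w)^L$. For every $Y\subseteq P_{I\setminus A}$ with
$g(X(A)\cup Y)=1$, there is $T\subseteq Y$ with $|T|<L$ and $g(X(A)\cup T)=1$.
\end{lemma}

\begin{proof}
Condition also on $G$. We build a search tree whose nodes are sets of
variables, starting from $\emptyset$. A node $T$ is a leaf if $|T|=L$ or
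$g(X(A)\cup T)=1$. Otherwise take the first decision tree of $g$ that is false
on $X(A)\cup T$. The children of $T$ are the sets $T\cup\{x\}$, where $x$ is a
variable that this decision tree queries and finds false.

The search tree does not depend on $\sigma$ outside $A$. It has at most $t^L$
nodes of size $L$. Each is contained in $P_{I\setminus A}$ with probability at
most $w^{-L}$, since its variables must all be selected in their groups of
height $0$. Suppose that none is contained in $P_{I\setminus A}$.

Let $Y$ be as in the statement, and let $T\subseteq Y$ be an inner node. The
decision tree chosen at $T$ is true on $X(A)\cup Y$, so some child of $T$ is
contained in $Y$. Descending from the root, we reach a leaf $T\subseteq Y$. It
has size less than $L$, and so $g(X(A)\cup T)=1$.
\end{proof}

For a node $g$ of the circuit, call $T\subseteq P_{I\setminus A}$ a
\emph{short flip} if $|T|<L$ and $g(X(A)\cup T)\neq g(X(A))$.

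\begin{lemma}\label{lem-hide}
Let $g$ be a node of depth at most $2$. Except with probability $4B^{-L/2}$,
there is a set $S\subseteq I\setminus A$ of at most $2L^3$ components such that
every short flip has a variable in a component of $S$.
\end{lemma}

\begin{proof}
Take a maximal family of short flips no two of which meet the same component.
If it has fewer than $2L^2$ members, the components that they meet form a
suitable $S$. We bound the probability that it has at least $2L^2$ members.

For a set $b$ of pieces, let $f(b)=g(P_A\cup\bigcup b)$. Let $b_0$ be the set
of active pieces. A short flip contains no whole $P_v$, so
Lemma~\ref{lem-pieces} splits the members of the family into pieces. Together
these form a set $D_0$ of pieces that lie outside $A$, agree with $\sigma$ and
have disjoint domains.

Consider the function $\alpha\mapsto f(b_0\cup\alpha)$ on the subsets of $D_0$.
At $\emptyset$, its value is changed by each of $2L^2$ disjoint sets. By the
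Nisan--Szegedy bound, it has a nonzero monomial $D\subseteq D_0$ with
$|D|\geq L$. The function does not depend on active pieces, so
$D\cap b_0=\emptyset$. The coefficient of this monomial is therefore
$\Delta_Df(b_0)$. Outside $A$, the selection $\sigma$ is independent of $f$ and
$b_0$. Hence the probability that we want to bound is at most
\begin{equation}\label{eq-sum}
\sum_{s\geq L}\ \sum_{|D|=s}\pi(D)\,\Pr[\Delta_Df(b_0)\neq0],
\end{equation}
where $D$ now ranges over all sets of pieces and
$\pi(D)=\prod_{\lambda\in D}\pi(\lambda)$.

Draw $b_0$ in two steps. First put each piece $\lambda$ into a set $\Lambda$
independently with probability $2B\pi(\lambda)$, which is at most $1$. Then let
$b_0$ be a uniformly random subset of $\Lambda$. The value $\Delta_Df(b_0)$
depends only on $b_0\setminus D$, so it is independent of the event
$D\subseteq\Lambda$. Therefore
\begin{equation}\label{eq-two}
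(2B)^s\sum_{|D|=s}\pi(D)\Pr[\Delta_Df(b_0)\neq0]
=\mathbb{E}_\Lambda\sum_{D\subseteq\Lambda,\ |D|=s}
\Pr[\Delta_Df(b_0)\neq0\mid\Lambda].
\end{equation}

On the subsets of $\Lambda$, the function $f$ has a circuit of depth at most
$5$. One layer computes the variables of the gadgets and their negations from
the pieces. Two layers compute the $t$-trees in disjunctive normal form, and
two more compute $g$. The number of gates is at most
$B^{O(1)}+2^{t+1}B^{r/4}$, whose logarithm is $O(B^{1/20})$. So
Lemma~\ref{lem-tal} applies with $\tau=O(B^{1/5})$, and
bounds~\eqref{eq-two} by $2(4\tau)^s$. Since $2\tau\leq\sqrt B$ for large $m$,
the sum~\eqref{eq-sum} is at most $\sum_{s\geq L}2(2\tau/B)^s\leq4B^{-L/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-switch} for $d=2$]
For each $A$ with $|A|<r$, apply Lemma~\ref{lem-hide} to all nodes of depth at
most $2$. Apply Lemma~\ref{lem-short} to each tree and to its negation, to each
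$\wedge$-gate of depth $1$, and to the negation of each $\vee$-gate of depth
$1$. By~\eqref{eq-pairs} and Lemma~\ref{lem-noise}, the probability that any of
these applications fails, or that some component is true on $G$, is at most
\[
B^{L/2-r}\bigl(4B^{-L/2}+2(t/w)^L\bigr)+1/B\leq6B^{-r}+1/B<1 .
\]
Fix $G$ and $\sigma$ for which none of this happens.

Let $|A|<r$ and $A\subseteq z\subseteq I$. Every node $g$ of depth at most $1$
has the following property:
\begin{equation}\label{eq-wit}
\text{there is $T\subseteq P_{z\setminus A}$ with $|T|<L$ and
$g(X(A)\cup T)=g(X(z))$.}
\end{equation}
For a tree, and for an $\wedge$-gate that is true on $X(z)$, this is
Lemma~\ref{lem-short} with $Y=P_{z\setminus A}$. For an $\wedge$-gate that is
false on $X(z)$, take the set $T$ of one of its false trees. The case of
$\vee$-gates is dual.

We claim that for every node $g$ of depth at most $2$, the function
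$z\mapsto g(X(z))$ is protected at $A$ by at most $2L^3$ components. Let $S$ be
the set given by Lemma~\ref{lem-hide} for $g$.
\begin{itemize}
\item Let $g$ have depth at most $1$. If $g(X(z))\neq g(X(A))$,
then~\eqref{eq-wit} gives a short flip inside $P_{z\setminus A}$. So $z$ meets
$S$.
\item Let $g$ be an $\vee$-gate of depth $2$ that is false on $X(A)$. If it is
true on $X(z)$, apply~\eqref{eq-wit} to an input that is true on $X(z)$. The
resulting set is a short flip of $g$, so $z$ meets $S$.
\item Let $g$ be an $\vee$-gate of depth $2$ that is true on $X(A)$. Use the set
that protects one of its true inputs.
\end{itemize}
The case of $\wedge$-gates of depth $2$ is dual. This proves the claim.

Lemma~\ref{lem-thin} with $k=2L^3$ now selects a component $v_i$ in the $i$-th
copy, for each $i$. Replace the variables of $G$ by $1$, those of
$P_{v_i}\setminus G$ by $y_i$, and all others by $0$. The $i$-th copy is true
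if $y_i=1$, since its input then contains a minterm. It is false if $y_i=0$,
since all components are false on $G$. The nodes of depth at most $2$ become
trees of depth at most $2L^3r\leq L^4t$.
\end{proof}

\subsection{The lower bound}\label{sec-lower}

\begin{proof}[Proof of Theorem~\ref{thm-main}(2)]
We assume that $Q$ is $\exists$; the other case is dual. We build a read-once
formula $H$ from the top down, starting with a gate $\vee_B$. To \emph{append}
a gadget is to replace each variable by a fresh copy of it. The constant $c$ of
the gadget is chosen so that there are at most $B^c$ copies. This is possible
because the number of copies depends only on the gadgets above.

Go through the runs in order. For a run of $\exists$'s of weight $h_i$, append
$\Gamma_2$ exactly $s_i=\lceil h_i/j\rceil-1$ times. Then, unless the run is
the last one, append the dual of $\Gamma_1$. For a run of $\forall$'s, use the
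dual of $\Gamma_2$ and $\Gamma_1$ itself.

Merge adjacent gates of the same kind. The part of $H$ that corresponds to the
$i$-th run is then $\vee(\wedge_m\vee)^{js_i}$ or its dual, and the unmarked
fan-ins are at most $2^{Cm}$ for a constant $C$. We have $js_i\leq h_i-1$. A
gate can simulate one of smaller fan-in, including fan-in $1$, by repeating its
inputs. Hence $H$ is obtained from $R_\omega$ by identifying variables.

Take the structure of Lemma~\ref{lem-struct} with $m=\Theta(n)$, and pad it to
$n$ states with isolated self-loops. Consider a reduction as in the statement,
and suppose that it has fewer than $\delta n^{j+1}$ variables. It yields a
circuit over $t$-trees for $H$. This circuit is a conjunction of one or more
nodes of depth at most $a_j(\omega)-1$. For small enough $\delta$ we may take
$t\leq B^{1/30}$, and the size is at most $B^{r/4}$ for the parameter $r$ of
every gadget.

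Apply Proposition~\ref{prop-switch} to the gadgets from the bottom up. Each
application deletes the lowest gadget of $H$ and replaces the lowest $d$ layers
of the circuit by trees. The size does not grow. The depth of the trees is
multiplied by $L^4$ a constant number of times, so it stays below $B^{1/20}$.
The number of layers removed is
\[
2\sum_{i=1}^\rho s_i+(\rho-1)=a_j(\omega)-1 .
\]
We end with a conjunction of trees of depth less than $B$ that computes
$\vee_B$. One of these trees rejects the empty assignment. It does so without
querying some variable $y$, so it also rejects $\{y\}$. This is a
contradiction.
\end{proof}

\begin{corollary}\label{cor}
Let $\omega$ be a fixed pattern with $\rho$ runs. Consider black-box reductions
of polynomial size with at most $a$ blocks. They exist for all structures iff
$a\geq\rho$. In this case the optimal worst-case number of variables is
$\Theta(n^j)$, where $j$ is the least positive integer with
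$a_j(\omega)\leq a$.
\end{corollary}

\begin{proof}
If $a<\rho$, then Theorem~\ref{thm-main}(2) applies for every $j$, which
excludes polynomial size. Let $a\geq\rho$. The upper bound is
Theorem~\ref{thm-main}(1). If $j\geq2$, the lower bound is
Theorem~\ref{thm-main}(2) for $j-1$.

If $j=1$, identify variables of $R_\omega$ so that only its top gate remains,
say $\vee_Z$. On the empty assignment, the trees of the circuit of
Lemma~\ref{lem-struct} must together query all $Z$ variables. Hence
$2^{q+1}t\geq Z$, and $q=\Omega(n)$.
\end{proof}

\section{Examples}\label{sec-ex}

All bounds in this section concern black-box reductions of polynomial size.

\subsection{Existential quantifiers under $\AX$}

The pattern $(\exists\,\AX)^h$ has one run, of weight $h$. Its hard structures
contain no chains, so all successors of a source are targets and the guards of
$\AX$ are not needed. The lower bound therefore holds already for formulas of
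the form~\eqref{eq-ex}.

A prefix with at most $e$ existential blocks is a subsequence of
$\forall(\exists\forall)^e$. By Theorem~\ref{thm-main}, $O(n^j)$ variables
suffice if $\lceil h/j\rceil\leq e$, and $\Omega(n^{j+1})$ are needed
otherwise. This gives the bound $\Theta(n^{\lceil h/e\rceil})$ of the
introduction. For $h=6$, counting blocks of both kinds, we get:
\[
\begin{array}{|l|c|c|c|c|}
\hline
\text{blocks allowed}&1\text{ or }2&3\text{ or }4&5\text{ to }10&11\text{ or more}\\
\hline
\text{variables}&\Theta(n^6)&\Theta(n^3)&\Theta(n^2)&\Theta(n)\\
\hline
\end{array}
\]
Here ten blocks are no better than five, up to a constant factor.

\subsection{The two arguments of Until}

The pattern $(\exists\ \Ex\theta\Un\arghole)^h$ has weight $1$. One block and
$O(n)$ variables suffice, although a direct expansion duplicates the inner
quantifiers. The pattern $(\exists\ \Ex\arghole\Un\theta)^h$ has weight $h$,
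and has the same trade-off as $(\exists\,\AX)^h$. Thus nesting existential
quantifiers in the right argument of $\Ex\mathbf U$ leaves the exponent
unchanged, while nesting them in the left argument does not.

\subsection{Both kinds of quantifier}

The pattern $(\exists\,\AX)^3(\forall\,\EX)^3$ has two runs of weight $3$, so
$a_1=10$, $a_2=6$ and $a_3=2$. One block is not enough. The optimal number of
variables is $\Theta(n^3)$ with two to five blocks, $\Theta(n^2)$ with six to
nine blocks, and $\Theta(n)$ with ten or more.

\section{Conclusion}

For a fixed pattern, the best black-box reduction is a simple mixture of the
two methods of Hossain and Laroussinie. It expands the modalities within
segments of bounded weight, and pays with alternations between the segments.
No polynomial-size black-box reduction with the same number of blocks saves
more than a constant factor in variables in the worst case. Further savings of
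this kind must exploit the CTL subformulas themselves, or a restricted class of
structures.

We have not determined the exponents for formulas that start with a modality,
or whose quantifiers lie on several branches. Our constants also deteriorate
quickly with the length of the pattern. Finally, the bounds concern the shape
of the QBF and not the running time of a solver. Which point of the trade-off
is best in practice remains an experimental question.

\appendix

\section{Proof of Proposition~\ref{prop-switch} for $d=1$}\label{app}

The argument follows Razborov's proof of the switching lemma~\cite{Raz95}.

\begin{proof}
Each component of $\Gamma_1$ is a disjunction of $w$ variables. Let $\sigma$
select one variable in each component, uniformly and independently. For
$z\subseteq I$, let $X(z)$ be the set of selected variables of the components
\emph{outside} $z$.

Fix $A\subseteq I$ and a node $g$ of depth at most $1$. We show that, except
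with probability $2B^{-L}$, the function $z\mapsto g(X(z))$ is protected at $A$
by at most $Lt$ components. After negating $g$ if necessary, we may assume that
it is a conjunction of $t$-trees. If one of them is false on $X(A)$, take the
components outside $A$ in which it queries a variable.

Otherwise $g(X(A))=1$. Start with $S_0=\emptyset$ and perform the following
step for $i=1,2,\dots$ If no tree of $g$ is false on $X(A\cup T)$ for any
$T\subseteq I\setminus(A\cup S_{i-1})$, stop: the set $S_{i-1}$ protects the
function. Otherwise let $f_i$ be the first tree for which such a $T$ exists,
and let $T_i$ be an inclusion-minimal such set for $f_i$. It is nonempty. By
minimality, on the input $X(A\cup T_i)$ the tree $f_i$ queries the selected
variable of every component of $T_i$. Obtain $S_i$ from $S_{i-1}$ by adding the
components outside $A$ in which $f_i$ queries a variable on this input. Then
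$T_i\subseteq S_i$ and $|S_i|\leq it$.

It remains to bound the probability that $L$ steps are completed. In that case
$T_1,\dots,T_L$ are disjoint. Let $U_i=T_i\cup\dots\cup T_L$. Since $U_i$
avoids $A\cup S_{i-1}$, no tree before $f_i$ is false on $X(A\cup U_i)$. Since
$U_i\setminus T_i$ avoids $A\cup S_i$, the tree $f_i$ follows the same branch
on $X(A\cup U_i)$ as on $X(A\cup T_i)$. Hence, for each $i$, the first tree
that is false on $X(A\cup U_i)$ queries all selected variables of $T_i$.

Fix a sequence $T_1,\dots,T_L$ of disjoint nonempty sets of total size $s$. The
input $X(A\cup U_i)$ does not depend on $\sigma$ inside $U_i$. Reveal $\sigma$
outside $U_1$, then on $T_1$, then on $T_2$, and so on. This shows that the
property above holds for all $i$ with probability at most $(t/w)^s$. There are
at most $(2|I|)^s$ such sequences. Since $2|I|t/w\leq1/B$, the total
probability is at most $\sum_{s\geq L}B^{-s}\leq2B^{-L}$.

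By~\eqref{eq-pairs}, some $\sigma$ works for all pairs $(g,A)$ with $|A|<r$.
Lemma~\ref{lem-thin} with $k=Lt$ chooses one component in each copy. In the
$i$-th copy, replace the selected variable of the chosen component by $y_i$,
the other selected variables by $1$, and all remaining variables by $0$. This
copy computes $y_i$. The resulting input is $X(z)$, where $z$ consists of the
chosen components with $y_i=0$. So the nodes of depth at most $1$ become trees
of depth at most $Ltr\leq L^4t$.
\end{proof}

\end{document}
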